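# The Price of Privacy in Personalized Pricing with Arbitrary Customer Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks which customer populations make privacy expensive in personalized pricing with unknown nonparametric demand. For every distribution of the $d$-dimensional customer features, we show that the minimax regret over $T$ periods equals, up to constant factors, the cost of the best market segmentation. Each segment pays for its internal spread, the square root of its expected number of customers, and a flat privacy fee. The fee is zero without privacy and $\sqrt T/(e^{\varepsilon/2}-e^{-\varepsilon/2})$ under $\varepsilon$-local differential privacy. Under $\varepsilon$-central differential privacy it lies between $\varepsilon^{-1}$ and $\varepsilon^{-1}\ln^2T$. One algorithm attains these upper bounds without knowing the distribution. We then determine, up to constants, the largest factor by which either privacy notion can multiply the regret. For local privacy with constant $\varepsilon$ this factor is $T^{d/(4d+4)}$, compared with $T^{d/((d+2)(d+4))}$ for bounded densities. It is attained in a market with one dominant customer type and many small niches.

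## 1. Introduction

A seller who personalizes prices seldom faces customers spread evenly over all possible profiles. Often a few profiles account for most of the traffic, and the rest falls into many small niches. The seller may also be required to protect these profiles. Under *central differential privacy* (CDP), a trusted platform keeps raw data, but its prices must not expose earlier customers. Under *local differential privacy* (LDP), it may keep only randomized records.

Chen, Miao and Wang (2021) studied both requirements for $T$ customers with $d$ features and nonparametric demand. They obtained regret $\tilde O(T^{(d+2)/(d+4)}+\varepsilon^{-1}T^{d/(d+4)})$ under CDP, and the rate $\tilde\Theta(\varepsilon^{-2/(d+2)}T^{(d+1)/(d+2)})$ under LDP with $\varepsilon\le1$. Their upper bounds assume a bounded feature density, and their lower bound is for the uniform distribution.

The non-private rate is $\tilde\Theta(T^{(d+2)/(d+4)})$ (Chen and Gallego 2021). Local privacy thus appears to multiply regret by $T^{d/((d+2)(d+4))}$, whose exponent never exceeds $3/35$ and vanishes as $d$ grows. But this comparison concerns only markets that are already hard without privacy. We ask: *how does the cost of privacy depend on the customer distribution, and in which market is it largest?* Our contributions are as follows.

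**The minimax regret of every market.** For a feature distribution $\mu$, define

$$
S(T,F):=\inf\sum_{j=1}^J\left[T\int_{V_j}\|x-c_j\|^2\,d\mu+\sqrt{T\mu(V_j)}+F\right],\qquad \bar S(T,F):=\min\{T,S(T,F)\}.\tag{1}
$$

The infimum is over all $J$, all measurable partitions of the feature space into segments $V_1,\dots,V_J$, and all centers $c_j$ in that space. The three terms are the costs of pricing a segment's customers alike, of learning their price, and of protecting them.

Put $\bar\varepsilon:=e^{\varepsilon/2}-e^{-\varepsilon/2}$. Theorems 1 and 2 show that, for every $\mu$ and every $\varepsilon>0$, the minimax regrets without privacy, under LDP and under CDP satisfy

$$
\mathfrak R^{0}\asymp\bar S(T,0),\qquad
\mathfrak R^{\rm LDP}\asymp\bar S(T,\sqrt T/\bar\varepsilon),\qquad
\bar S(T,\varepsilon^{-1})\lesssim\mathfrak R^{\rm CDP}\lesssim\bar S(T,\varepsilon^{-1}\ln^2T).
$$

The constants do not depend on $\mu$. In the central case a logarithm is sometimes necessary (Proposition 2).

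**An algorithm that adapts to the market.** The lower bounds allow the platform to know $\mu$, while our algorithm does not use it. Losing only a constant factor raises two difficulties.

- A cluster of customers can straddle the boundaries of an adaptive partition at many scales. Each fragment then looks too small to learn from. We let the price experiments overlap, with participation probabilities that vanish quadratically at their edges.
- Overlapping experiments compete for customers, and a union bound over all their decisions would lose a logarithm. We show that a delay can come only from larger and heavier cubes nearby, whose failure probabilities form a geometric series.

**The largest price of privacy.** Theorem 3 determines the worst ratio of private to non-private regret, with no logarithmic gap for either notion. The table lists three consequences.

| | Any bounded density | Worst market |
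|---|---|---|
| LDP ratio at $\varepsilon=1$ | $T^{d/((d+2)(d+4))}$ | $T^{d/(4d+4)}$ |
| LDP ratio is bounded if and only if | $e^\varepsilon\gtrsim T^{d/(d+4)}$ | $e^\varepsilon\gtrsim T^{d/(d+2)}$ |
| CDP ratio is bounded if and only if | $\varepsilon\gtrsim T^{-2/(d+4)}$ | $\varepsilon\gtrsim T^{-1/(d+2)}$ |

The worst exponent for local privacy therefore increases with $d$, from $1/8$ toward $1/4$. The reason is visible in (1): a small niche is cheap to learn but pays the full privacy fee.

### 1.1 Related Literature

**Literature in private learning and pricing.** The closest work is Chen, Miao and Wang (2021). Zhao et al. (2024) study LDP pricing with generalized linear demand. Ma et al. (2025) study nonparametric contextual bandits under LDP with a density bounded above and below; their bounds match up to logarithms for $\varepsilon\le1$ and a fixed number of arms. For finitely many unrelated contexts, Richard (2026) shows that LDP regret grows linearly in the number of contexts, a tabular counterpart of our flat fee. Cai et al. (2024) treat federated private regression with a uniform design. Duchi and Ruan (2018) give instance-specific rates for locally private estimation. To our knowledge, no earlier work characterizes nonparametric pricing regret for each feature distribution, even without privacy.

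We use the Laplace mechanism (Dwork et al. 2006) and optimized unary encoding (Wang et al. 2017), which Richard also uses. Our lower bound uses a known LDP contraction inequality (Duchi et al. 2018, Asoodeh and Zhang 2024) and the coupling method for CDP (Acharya et al. 2021).

**Literature in adaptation to the covariates.** Adaptive partitions for contextual bandits appear in Perchet and Rigollet (2013), Slivkins (2014) and Chen and Gallego (2021). Relaxing confidence levels toward the horizon follows Audibert and Bubeck (2009) and Auer and Ortner (2010). Bandwidths defined by local mass are standard in regression (Kpotufe 2011, Schmidt-Hieber and Zamolodtchikov 2024). Without its middle term, (1) is a facility location problem. Our Lemma 1 adapts the radius estimates for that problem of Mettu and Plaxton (2003) and Bădoiu et al. (2005).

### 1.2 Paper Organization

Section 2 states the model, and Section 3 defines the privacy notions and a local form of (1). Section 4 presents the algorithm, Section 5 the lower bound, and Section 6 the price of privacy. Section 7 concludes. Three proofs are deferred to the supplementary material.

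## 2. The Model and Assumptions

Let $\mathcal X=[0,1]^d$, with the maximum norm $\|\cdot\|$ and closed balls $\mathbb B(x,r)$. A *market* is any Borel probability measure $\mu$ on $\mathcal X$.

There are $T\ge6$ i.i.d. customers $(x_t,Y_t)$. Here $x_t\sim\mu$, and $Y_t(p)\in[0,1]$ is the customer's demand at price $p\in[0,1]$, with conditional mean $\lambda(p,x_t)$. The platform sees $x_t$, offers $p_t$, and sees only $y_t=Y_t(p_t)$. Write $f(p,x)=p\lambda(p,x)$. For known constants $0<\alpha\le1/2$, $\beta\ge2$ and $L\ge1$, we assume:

- **(A1)** Each $f(\cdot,x)$ is twice continuously differentiable, satisfies $\alpha\le-\partial_p^2f\le\beta$, and has its maximizer $p^*(x)$ in $(0,1)$.
- **(A2)** $|p^*(x)-p^*(x')|\le L\|x-x'\|$ for all $x,x'$.

These are the pointwise form of Assumption (A3) of Chen, Miao and Wang (2021). Nothing is assumed about $\mu$. The regret of a policy is

$$\mathbb E\sum_{t=1}^T\big[f(p^*(x_t),x_t)-f(p_t,x_t)\big].$$

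The constants $C,c>0$, and those hidden in $\lesssim$ and $\asymp$, depend only on $d,\alpha,\beta,L$. They may be exponential in $d$.

## 3. Privacy Notions and the Segmentation Cost

### 3.1 Local and Central Differential Privacy

**Definition 1 (LDP).** Let $s_t=(x_t,y_t,p_t)$, and let $z_0$ be a random seed independent of the customers. An $\varepsilon$-LDP policy draws $p_t\sim A_t(\cdot|x_t,z_{<t})$ and records $z_t\sim Q_t(\cdot|s_t,z_{<t})$, where $Q_t(Z|s,z_{<t})\le e^\varepsilon Q_t(Z|s',z_{<t})$ for all $Z,s,s',z_{<t}$.

**Definition 2 (CDP).** A policy is $\varepsilon$-CDP if, for every fixed sequence of customers and every $j$, replacing customer $j$ changes the probability of any event concerning $(p_t)_{t>j}$ by a factor of at most $e^\varepsilon$.

Definition 1 is that of Chen, Miao and Wang (2021). Definition 2 is the joint notion of Shariff and Sheffet (2018). Chen, Miao and Wang instead take the records $s_j$ as inputs and constrain one later price at a time. Our algorithm satisfies both versions, while our central lower bounds are for Definition 2.

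We write $\mathfrak R^0(\mu)$, $\mathfrak R^{\rm LDP}(\mu)$ and $\mathfrak R^{\rm CDP}(\mu)$ for the minimax regrets of unrestricted, $\varepsilon$-LDP and $\varepsilon$-CDP policies. The policy may depend on $\mu$, and the worst case is over demand models satisfying (A1) and (A2). The *fee* at horizon $N$ is

$$F(N):=0\ \text{ (no privacy)},\qquad F(N):=\sqrt N/\bar\varepsilon\ \text{ (LDP)},\qquad F(N):=1/\varepsilon\ \text{ (CDP)}.$$

### 3.2 A Local Form of the Segmentation Cost

For real $T>0$ and $F\ge0$, define

$$
r(x):=\min\big\{r>0:\ Tr^2\mu(\mathbb B(x,r))\ge F+r^{-2}\big\}.\tag{2}
$$

This will be the accuracy to which the optimal price at $x$ can be learned. The inequality in (2) holds exactly when $r\ge r(x)$, and $r(x)\ge T^{-1/4}$. Since $\mathbb B(x,r)\subseteq\mathbb B(x',r+\|x-x'\|)$, the function $r(\cdot)$ is 1-Lipschitz.

**Lemma 1.** *For every $\mu$, $T>0$ and $F\ge0$,*

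$$\tfrac1{23}S(T,F)\le T\int r^2\,d\mu\le4S(T,F).$$

The proof is in the supplementary material.

## 4. The Overlapping-Private-Adaptive-Segmentation (OPAS) Algorithm

Let $K$ be the least power of two with $K\ge16L$. A *cube* is a dyadic subcube $B$ of $\mathcal X$ with side $h_B\le1/K$ and center $c_B$. Cubes of side $1/K$ are *roots*. Define

$$
\phi_B(x):=(h_B-\|x-c_B\|)_+,\quad \psi_B:=\phi_B^2/h_B^2,\quad D_B:=\{x\in\mathcal X:\phi_B(x)>0\},\quad w_B:=\int\phi_B^2\,d\mu .
$$

Thus $D_B$ is the cube $B$ doubled about its center. Each point lies in at most $2^d$ sets $D_B$ with a given side $h_B$, and $\psi_B\ge1/4$ on $B$.

If $B'$ is the parent of $B$, then $\|c_B-c_{B'}\|=h_B/2$, so $\phi_{B'}\ge\phi_B+h_B/2$ on $D_B$. Hence

$$
D_B\subseteq D_{B'},\qquad w_{B'}\ge\tfrac94w_B,\qquad \phi_{B'}\ge h_{B'}/4\ \text{ on }D_B.\tag{3}
$$

Phases are numbered backward from the horizon. Let $N_k=(2/3)^kT$, and let $k_0$ be the largest $k$ with $N_k\ge6$. For $0\le k\le k_0$, phase $k$ consists of the periods in $(N_{k+1},N_k]$. Their number $n_k$ is at least $N_k/3-1\ge N_k/6$. Set

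$$
\gamma:=3^{-d}/4,\qquad \Theta_k(h):=(k+3)\,\frac{F(N_k)+h^{-2}}{N_k}.
$$

Then $\Theta_k(h)\le\Theta_{k+1}(h)\le2\Theta_k(h)$.

> **Algorithm 1 (OPAS).**
>
> **Input:** $T$, $\varepsilon$, the privacy notion, and a threshold $\kappa$.
>
> **Initialize:** every root $B$ is active, with price interval $I_B=[0,1]$. Use any price in the at most five periods before phase $k_0$.
>
> **For** $k=k_0,k_0-1,\dots,0$:
>
> 1. For each active $B$, let $\rho_{B,0}<\dots<\rho_{B,8}$ divide $I_B$ into eight equal parts.
> 2. In each period $t$ of phase $k$, scan the active cubes from largest to smallest, breaking ties by a fixed rule. Each $B$ independently claims the customer with probability $\gamma\psi_B(x_t)$.
>    - If $B$ is the first claimant, draw $i$ uniformly from $\{0,\dots,8\}$, assign the customer to $(B,i)$, and offer $\rho_{B,i}$.
>    - If there is no claimant, offer the midpoint of $I_B$ for the active $B$ containing $x_t$.
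> 3. At the end of the phase, form the private estimates $\hat g_{B,i}$ described below.
> 4. Split each active $B$ for which $\Delta_B:=2\hat g_{B,4}-\hat g_{B,0}-\hat g_{B,8}\ge\kappa\Theta_k(h_B)$. Its $2^d$ children become active in its place. They inherit a closed subinterval of $I_B$ of half the length, which contains every point of $I_B$ within $|I_B|/4$ of the price with the largest $\hat g_{B,i}$.

The active cubes always partition $\mathcal X$, and $|I_B|=Kh_B$. By (A1), the statistic $\Delta_B$ measures how much revenue the experiment in $B$ is losing. A cube is split once that loss is detectable.

The estimates depend on the privacy notion.

- **CDP.** For each active $B$ and each $i$, sum $p_ty_t$ over the customers assigned to $(B,i)$ in this phase. Add independent $\mathrm{Lap}(2/\varepsilon)$ noise and multiply by $9/n_k$.
- **LDP.** Let $q=1/(e^\varepsilon+1)$ and $\delta=\frac12-q$. In each period, mark the customer's assigned pair, if any, with probability $p_ty_t$. Record independent bits $z_{t,B,i}$ for all active $B$ and all $i$, with mean $1/2$ at the marked pair and mean $q$ elsewhere. Let $\hat g_{B,i}$ be the phase average of $9(z_{t,B,i}-q)/\delta$.

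Without privacy, use the LDP version with $\varepsilon=\infty$.

### 4.1 Privacy Analysis

**Proposition 1.** *For any $\kappa$, the two versions of OPAS are $\varepsilon$-CDP and $\varepsilon$-LDP, respectively.*

*Proof.* Put all the coins of Step 2 into the seed $z_0$, and fix them.

In the central version, replacing one customer changes the vector of sums in her phase by at most 2 in $\ell_1$ norm. The noisy sums are therefore $\varepsilon$-differentially private. Other customers' prices depend on her only through these noisy sums.

In the local version, compare the law of $z_t$ with the product of Bernoulli$(q)$ laws. Whatever $s_t$ is, the likelihood ratio lies in $[\frac1{2(1-q)},\frac1{2q}]$. The ratio of these endpoints is $e^\varepsilon$. □

### 4.2 Regret Analysis

Fix $\kappa_0\ge1$ with $15/\sqrt{\kappa_0}+310/\kappa_0\le\alpha K^2/512$.

**Theorem 1.** *Run OPAS with $\kappa=\beta K^2\kappa_0$. For every market and every demand model satisfying (A1) and (A2), its regret is at most*

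$$
C\sum_{k=0}^{k_0}(k+3)\,\bar S\big(N_k,F(N_k)\big).\tag{4}
$$

*In particular, the regret is at most $C\bar S(T,F(T))$ without privacy and under LDP, and at most $C\bar S(T,\varepsilon^{-1}\ln^2T)$ under CDP.*

The proof uses four lemmas. Condition on everything that happened before phase $k$. For an active $B$, let $a_B(x)$ be the probability that $B$ is the first claimant of a customer at $x$, and put

$$g_B(p):=\int a_B(x)f(p,x)\,d\mu,\qquad u_B:=\int a_B\,d\mu,\qquad v_B:=h_B^2u_B.$$

Write $\Theta=\Theta_k(h_B)$. Let $G(B,k)$ be the event that $B$ is inactive in phase $k$, or that

$$\max_i|\hat g_{B,i}-g_B(\rho_{B,i})|\le e_B:=15\sqrt{v_B\Theta}+310\,\Theta .$$

**Lemma 2.** $\Pr[G(B,k)^c]\le2e^{-k}$.

*Proof.* Let $\xi=k+3$. Consider an average of $n_k$ i.i.d. variables with variance at most $\sigma^2$ and range at most $b$. By Bernstein's inequality, it is within $\sqrt{2\sigma^2\xi/n_k}+b\xi/n_k$ of its mean with probability at least $1-2e^{-\xi}$.

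Under CDP, the estimate before noise is such an average, with mean $g_B(\rho_{B,i})$, $\sigma^2=9u_B$ and $b=9$. The noise contributes at most $18\xi/(\varepsilon n_k)$ with probability $1-e^{-\xi}$.

Under LDP, $\mathbb Ez_{t,B,i}=q+\delta g_B(\rho_{B,i})/9\le q+\delta u_B/9$. So the estimate is unbiased, and each summand has variance at most $81q/\delta^2+9u_B/\delta$. We have

$$1/\delta=2+2q/\delta,\qquad 2q/\delta\le q/\delta^2\le8/\bar\varepsilon^2,\qquad 2q/\delta\le4/\bar\varepsilon.$$

We may therefore take $\sigma^2=18u_B+720/\bar\varepsilon^2$ and $b=18+36/\bar\varepsilon$.

In both cases $n_k\ge N_k/6$ bounds the error by

$$15\sqrt{u_B\xi/N_k}+310\,\xi\,(1+F(N_k))/N_k\le e_B.$$

The failure probability over the nine prices is at most $27e^{-k-3}\le2e^{-k}$. □

Call $B$ *valid* if $p^*(x)\in I_B$ for all $x\in D_B$. All roots are valid. Let $\kappa_1:=8\beta\kappa_0/\alpha$.

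**Lemma 3.** *Suppose $B$ is active in phase $k$ and $G(B,k)$ holds.*

*(a) If $v_B\ge\kappa_1\Theta$, then $B$ is split.*

*(b) If $B$ is valid and is split, then its children are valid.*

*Proof.* We have $\alpha u_B\le-g_B''\le\beta u_B$. So, whether or not $B$ is valid,

$$\alpha K^2v_B/4-4e_B\le\Delta_B\le\beta K^2v_B/4+4e_B.$$

By the choice of $\kappa_0$, $e_B\le\alpha K^2\max\{v_B,\kappa_0\Theta\}/512$. If $v_B<\kappa_0\Theta$, it follows that $\Delta_B<\kappa\Theta$, and $B$ is not split. If $v_B\ge\kappa_0\Theta$, then $\Delta_B\ge\alpha K^2v_B/8$, which proves (a).

For (b), the split implies $v_B\ge\kappa_0\Theta$, so $e_B\le\alpha K^2v_B/512$. By concavity, $g_B'$ vanishes at a point $\bar p$ between $\inf_{D_B}p^*$ and $\sup_{D_B}p^*$. Validity gives $\bar p\in I_B$.

Let $\rho$ be the price with the largest estimate. If $|\rho-\bar p|>|I_B|/8$, then moving one grid step toward $\bar p$ would raise $g_B$ by at least

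$$\tfrac12\alpha u_B(Kh_B/8)^2=\alpha K^2v_B/128>2e_B,$$

which contradicts the choice of $\rho$. Hence every $x\in D_B$ satisfies $|p^*(x)-\rho|\le2Lh_B+|I_B|/8\le|I_B|/4$. The inclusion in (3) completes the proof. □

We next show that competition for customers does not prevent timely splits. Let $\Lambda:=2\kappa_1/\gamma$. The *deadline* $k(B)$ is the largest $k\ge0$ with $w_B\ge\Lambda\Theta_k(h_B)$, or $-1$ if there is none. It is deterministic. It is also at most $k_0$, because $\Lambda\Theta_k(h_B)>1\ge w_B$ for $k>k_0$.

Say that $B$ *errs* if it is valid, is split, and has an invalid child.

**Lemma 4.** *Suppose $k(B)\ge0$. With probability at least $1-Ce^{-k(B)}$, the cube $B$ has been split by the end of phase $k(B)$ and does not err.*

*Proof.* Say that $B'$ *dominates* $B$ if, for some $j\ge1$,

$$h_{B'}=2^jh_B,\qquad \|c_{B'}-c_B\|\le3(h_{B'}-h_B),\qquad w_{B'}\ge2^jw_B.$$

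This relation is transitive, and by (3) a parent dominates its children. For each $j$ there are at most $6^d$ dominating cubes. Each has $k(B')\ge k(B)+j$, because $\Theta_{k+j}(h_{B'})\le2^j\Theta_k(h_B)$.

Let $E_B$ be the intersection of the events $G(B',k(B'))$ over $B'=B$ and all $B'$ dominating $B$. Lemma 2 gives

$$\Pr[E_B^c]\le\sum_{j\ge0}2\cdot6^de^{-k(B)-j}\le Ce^{-k(B)}.$$

We prove by induction from the roots that, on $E_B$, the cube $B$ is split by the end of phase $k(B)$. By transitivity and the induction hypothesis, every dominating cube is split before that phase starts. This includes the parent, if there is one. So $B$ either has already been split or is active in phase $k(B)$. In the latter case,

$$
v_B\ge\gamma w_B-\gamma^2\sum_{B'}\int\phi_B^2\psi_{B'}\,d\mu,
$$

where the sum is over the active cubes scanned before $B$.

Cubes of the same size as $B$ contribute at most $2^dw_B$ to this sum. Now let $B'$ be active, with $h_{B'}=2^jh_B$, $j\ge1$, and $D_{B'}\cap D_B\ne\emptyset$. Then

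$$\|c_{B'}-c_B\|<h_{B'}+h_B\le\min\{\tfrac32h_{B'},\,3(h_{B'}-h_B)\}.$$

So there are at most $3^d$ such cubes for each $j$. Being active, $B'$ does not dominate $B$, which forces $w_{B'}<2^jw_B$. Its contribution is at most $4^{-j}w_{B'}<2^{-j}w_B$.

The whole sum is thus at most $(2^d+3^d)w_B$. Hence $v_B\ge\gamma w_B/2\ge\kappa_1\Theta_{k(B)}(h_B)$, and Lemma 3(a) completes the induction.

Finally, the events $G(B,k)$ with $k(B)\le k\le k_0$ all hold except with probability $Ce^{-k(B)}$. On these events and $E_B$, Lemma 3(b) shows that $B$ does not err. □

The last lemma bounds the total weight of the cubes that are too light to be split.

**Lemma 5.** *For all real $T>0$ and $F\ge0$,*

$$T\sum_{B:\ Tw_B<F+h_B^{-2}}w_B\le C\,\bar S(T,F).$$

*Proof.* Let $B$ appear in the sum, let $x\in D_B$, and put $\varrho=\phi_B(x)/2$. Since $\phi_B\ge\varrho$ on $\mathbb B(x,\varrho)$,

$$T\varrho^2\mu(\mathbb B(x,\varrho))\le Tw_B<F+\varrho^{-2}.$$

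By (2), $\phi_B(x)<2r(x)$.

Fix $x$, write $r=r(x)$, and sum $\phi_B(x)^2$ over these cubes. Sides $h\le8r$ contribute at most $2^d\cdot\frac43\cdot64r^2$ in total.

A side $h>8r$ contributes at most $2^d\cdot4r^2$. It contributes only if some coordinate of $x$ is within $2r$ of a face of a doubled cube, hence within $2r$ of an odd multiple of $h/2$. For dyadic sides $h>h'>8r$, odd multiples of $h/2$ and of $h'/2$ are at least $h'/2>4r$ apart. Each coordinate therefore accounts for at most one such side.

The total is at most $2^d(86+4d)\,r(x)^2$. Integrating and applying Lemma 1 gives the bound $CS(T,F)$. The bound $CT$ follows from $\sum_B\phi_B(x)^2\le\frac43\,2^d$. □

*Proof of Theorem 1.* Consider a customer at $x$ in phase $k$. Her price comes from the interval of an active cube $B$, and each $B$ is used with probability at most $\gamma\psi_B(x)+\mathbf 1\{x\in B\}\le5\psi_B(x)$. If $B$ is valid, the loss is at most $\beta K^2h_B^2/2$.

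If $B$ is invalid, its nearest valid ancestor $B'$ has erred. Since $I_B\subseteq I_{B'}$, (3) bounds the loss by $\beta K^2h_{B'}^2/2\le8\beta K^2\phi_{B'}(x)^2$.

The conditional expected loss of the period is therefore at most $8\beta K^2\sum w_B$, summed over the cubes that are active or have erred. Put $W_k:=\sum_{B:k(B)\le k}w_B$. By Lemma 4, a cube with $k(B)>k$ is counted with probability at most $Ce^{-k(B)}$. Since $Te^{-i}\le N_i$, the regret is at most

$$
5+C\sum_{k=0}^{k_0}n_k\Big(W_k+\sum_{i=0}^{k_0}e^{-i}W_i\Big)\le5+C\sum_{k=0}^{k_0}N_kW_k .
$$

If $k(B)\le k$, then $w_B<\Lambda\Theta_{k+1}(h_B)\le2\Lambda\Theta_k(h_B)$. Thus $T'w_B<F(N_k)+h_B^{-2}$ with $T'=N_k/(2\Lambda(k+3))$. Lemma 5 and the monotonicity of $\bar S$ give

$$N_kW_k\le C(k+3)\,\bar S(N_k,F(N_k)).$$

The additive 5 is absorbed because $\bar S(T,F)\ge\sqrt T$. This proves (4).

Without privacy and under LDP, each term of (1) shrinks by a factor $(2/3)^{k/2}$ or more when $(T,F(T))$ is replaced by $(N_k,F(N_k))$. So (4) is at most $C\bar S(T,F(T))$.

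Under CDP, use one segmentation in all phases. The first two terms of (1) sum as before, and the fee is multiplied by $\sum_{k\le k_0}(k+3)\le C\ln^2T$. The regret is also at most $T$. □

## 5. Lower Bound for Every Market

**Theorem 2.** *For every market, and in each of the three settings, the minimax regret is at least $c\,\bar S(T,F(T))$.*

We use Assouad's method with perturbations whose widths follow $r(x)$. Each perturbation is confined to a short price interval, so aggressive experimentation cannot reveal it sooner.

### 5.1 Construction of Hard Instances

**Lemma 6.** *Let $T\ge1$ and $F\ge0$. There are finitely many functions $\phi_i(x)=(\varrho_i-\|x-b_i\|)_+$, with $0<\varrho_i\le1$ and disjoint sets $\{\phi_i>0\}$, whose weights $w_i=\int\phi_i^2\,d\mu$ satisfy*

$$Tw_i<F+\varrho_i^{-2}\ \text{ for all } i,\qquad T\sum_iw_i\ge c\,\bar S(T,F).$$

The proof is in the supplementary material.

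We start from the revenue curve $f_0(p)=p(\frac23-\frac p2)$ of Chen and Gallego (2021), which is maximized at $p_0=2/3$. Fix a smooth function $\zeta$ supported in $[-\frac14,\frac14]$, with $\zeta(s)=s$ for $|s|\le\frac18$. For $0<\theta\le1$, set

$$f_\theta(p):=f_0(p)+\eta\theta^2\zeta\big((p-p_0)/\theta\big),\qquad\lambda_\theta(p):=f_\theta(p)/p.$$

The perturbation changes $f''$ by $O(\eta)$. It changes $\lambda'$ by $O(\eta\theta)$, and only on an interval of length $\theta/2$. We can therefore fix a numerical $\eta\in(0,1/16]$ such that, for all $\theta\in[0,1]$:

1. $\frac12\le-f_\theta''\le\frac32$, and $f_\theta$ is maximized at $p_0+\eta\theta$.
2. $\lambda_\theta$ decreases from $2/3$ to $1/6$. Thus $\lambda_\theta(p)=\Pr[\omega\ge p]$ for a valuation $\omega$ with density $-\lambda_\theta'$ on $[0,1]$ and fixed atoms at $-1$ and $2$.
3. The valuation laws for $\theta$ and for $0$ are within $\theta^2/10$ in total variation. In particular, $|\lambda_\theta-\lambda_0|\le\theta^2/10$.

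Apply Lemma 6 with $F=F(T)$. For a binary vector $\nu$, give a customer at $x$ a valuation with parameter $\theta=\sum_i\nu_i\phi_i(x)$, and let $Y(p)=\mathbf 1\{\omega\ge p\}$. This parameter is 1-Lipschitz in $x$, so (A1) and (A2) hold.

### 5.2 Indistinguishability

**Lemma 7.** *Let $\nu$ and $\nu'$ differ only in coordinate $i$. For every policy allowed in the given setting, every $t$ and every $x$, the two laws of $p_t$ given $x_t=x$ are within $1/2$ in total variation.*

*Proof.* By Lemma 6, either $Tw_i\varrho_i^2<2$ or $Tw_i<2F(T)$.

*Case 1: $Tw_i\varrho_i^2<2$.* Privacy is not needed here. The KL divergence between Bernoulli laws with means $\lambda,\lambda'\in[\frac16,\frac23]$ is at most $\frac{36}5(\lambda-\lambda')^2$. By the chain rule, the divergence between the two observed histories is at most

$$\tfrac{36}{500}\,T\int\phi_i^4\,d\mu\le\tfrac{36}{500}\,T\varrho_i^2w_i<0.15.$$

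Pinsker's inequality gives the claim.

In the remaining cases, the two laws of a customer are within $\tau:=w_i/10<F(T)/(5T)$ in total variation.

*Case 2: LDP.* Given the past records, write the difference between the two laws of the next $s_j$ as $\tau'(P_+-P_-)$, where $P_\pm$ are probability measures and $\tau'\le\tau$. Let $M,M'$ be the two laws of $z_j$. Let $m_\pm$ be the densities, relative to $M'$, of the laws of $z_j$ under the inputs $P_\pm$.

By Definition 1, the numbers $1,m_+,m_-$ are almost everywhere within a factor $e^\varepsilon$ of one another. Hence $|m_+-m_-|\le e^\varepsilon-1$ and $\int|m_+-m_-|\,dM'\le2(1-e^{-\varepsilon})$. Bounding KL divergence by $\chi^2$ divergence gives

$$\mathrm{KL}(M\|M')\le\tau^2\int(m_+-m_-)^2\,dM'\le2\bar\varepsilon^2\tau^2.$$

The divergence between the laws of $z_{<t}$ is thus at most $2T\bar\varepsilon^2\tau^2<2/25$. The claim follows from Pinsker's inequality, since $p_t$ is drawn from $A_t(\cdot|x,z_{<t})$.

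*Case 3: CDP.* Replacing one earlier customer changes the probability of any event concerning $p_t$ by at most $1-e^{-\varepsilon}\le\varepsilon$. Couple the two sequences so that each earlier customer differs with probability at most $\tau$. The total variation distance is then at most $\varepsilon T\tau<1/5$. □

### 5.3 Completing the Proof of Theorem 2

In every constructed instance, the loss at price $p$ is at least $(p-p^*)^2/4$. Suppose that two optimal prices differ by $a$. Then the two losses at any $p$ sum to at least $a^2/8$. If the two price laws are within $1/2$ in total variation, integrating against their common part gives

$$\text{sum of the two expected losses}\ \ge\ a^2/16.\tag{5}$$

Apply (5) and Lemma 7 with $a=\eta\phi_i(x)$. The regrets incurred on $\{\phi_i>0\}$ under $\nu$ and $\nu'$ sum to at least $\eta^2Tw_i/16$. Average over $\nu$ and sum over these disjoint sets. Some instance then has regret at least $\eta^2T\sum_iw_i/32\ge c\,\bar S(T,F(T))$. □

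Under CDP, Theorem 2 is not always tight. A market with one customer type has $S(T,\varepsilon^{-1})=\sqrt T+\varepsilon^{-1}$, yet the following holds.

**Proposition 2.** *If $\mu$ is a point mass and $4/T\le\varepsilon\le1$, then $\mathfrak R^{\rm CDP}(\mu)\ge c\,\varepsilon^{-1}\ln(\varepsilon T)$.*

The proof is in the supplementary material.

## 6. The Price of Privacy

We first evaluate the regret of evenly spread markets.

**Corollary 1.** *Let $d_0,M>0$. Suppose that $\mu(\mathbb B(x,r))\le Mr^{d_0}$ for all $x,r$, and that for each $r\le1$ the support of $\mu$ is covered by $Mr^{-d_0}$ balls of radius $r$. In each of the three settings, if $F=F(T)\le T$, the minimax regret has order*

$$T^{(d_0+2)/(d_0+4)}+T^{d_0/(d_0+2)}F^{2/(d_0+2)},\tag{6}$$

*with constants that also depend on $d_0$ and $M$.*

*Proof.* Let $r_*=\max\{T^{-1/(d_0+4)},(F/T)^{1/(d_0+2)}\}$, so that (6) has order $Tr_*^2$. The mass bound and (2) give $r(x)\gtrsim r_*$. Lemma 1 and Theorem 2 yield the lower bound.

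A cover by balls of radius $r_*$ gives a segmentation of cost at most

$$Tr_*^2+\sqrt{MTr_*^{-d_0}}+MFr_*^{-d_0}\lesssim Tr_*^2.$$

So (6) bounds $\bar S(T,F)$ up to a constant for all $T\ge1$, trivially so when $F>T$. Insert this bound in (4) and use $F(N_k)\le F$. Both powers of $T$ in (6) are positive, so the sum is at most a constant times (6). □

Every bounded density satisfies these conditions with $d_0=d$. All the markets considered by Chen, Miao and Wang (2021) therefore have the same order of regret, and their LDP rate holds without logarithms. In these markets privacy multiplies the regret by a factor of order $1+(F/T^{2/(d+4)})^{2/(d+2)}$. Other markets can fare much worse.

**Theorem 3.** *Let $\mathfrak R$ be either $\mathfrak R^{\rm LDP}$ or $\mathfrak R^{\rm CDP}$, and suppose $F=F(T)\le T$. Then*

$$
\sup_\mu\frac{\mathfrak R(\mu)}{\mathfrak R^0(\mu)}\asymp1+\Gamma(T,F),\qquad\text{where }\ \Gamma(T,F):=\left(\frac{F^{d+2}}{T}\right)^{1/(2d+2)}.
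$$

*One fixed market attains this order within a factor $O(\ln T)$, for both notions and all such $T$ and $\varepsilon$.*

*Proof.* Put $h=(F/T)^{1/(2d+2)}\le1$. Then

$$\Gamma=h\sqrt F,\qquad h^{-d}F=\Gamma\sqrt T,\qquad h^{-d-1}\sqrt F=\sqrt T.$$

*Upper bound.* Take any segmentation, and let $S_0\ge\sqrt T$ be its cost without fees. Keep the segments with $\sqrt{T\mu(V_j)}\ge\sqrt F/h$. There are at most $S_0h/\sqrt F$ of them, so their fees total at most $\Gamma S_0$.

The union $U$ of the other segments satisfies $T\mu(U)\le S_0\sqrt F/h$. Repartition $U$ by a grid with at most $(2/h)^d$ cells of side at most $h$. On $U$, the three terms of (1) are then at most

$$
T\mu(U)h^2\le\Gamma S_0,\qquad
\sqrt{(2/h)^d\,T\mu(U)}\le\sqrt{2^dS_0\sqrt T}\le2^{d/2}S_0,\qquad
(2/h)^dF\le2^d\Gamma S_0 .
$$

Therefore

$$\bar S(T,F)\le C\,\big(1+\Gamma(T,F)\big)\,S(T,0).\tag{7}$$

This also holds when $F>T\ge1$, since then both $\Gamma$ and $S(T,0)$ are at least $\sqrt T$.

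Apply (7) to each term of (4). We have $S(N_k,0)\le(2/3)^{k/2}S(T,0)$ and $\Gamma(N_k,F(N_k))\le(3/2)^{k/4}\,\Gamma(T,F)$. The resulting series converges, so $\mathfrak R(\mu)\le C(1+\Gamma)S(T,0)$. Since $S(T,0)\le2T$, Theorem 2 gives $\mathfrak R^0(\mu)\ge cS(T,0)$.

*Lower bound.* The ratio is always at least one. Let $m=\lfloor1/h\rfloor$, and let $U_m$ be uniform on the centers of the $m^d$ grid cells of side $1/m$. Let $\mu$ be $m^{-d}U_m$ plus mass $1-m^{-d}$ at one of these centers. Giving each center its own segment shows that $S(T,0)\le2\sqrt T$.

Now add the fee. A segmentation with at least $m^d/2$ segments costs at least $m^dF/2$. With fewer segments, at least $m^d/2$ atoms are at distance at least $1/(2m)$ from every $c_j$. Each atom has mass at least $m^{-2d}$, so the cost is at least

$$\tfrac18m^d\,Tm^{-2d-2}\ge\tfrac18m^dF.$$

Since $2^{-d}\Gamma\sqrt T\le m^dF\le T$, Theorems 1 and 2 give $\mathfrak R(\mu)/\mathfrak R^0(\mu)\ge c\Gamma$.

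*A fixed market.* Let $\mu^\star=(1-2^{-d})\sum_{\ell\ge0}2^{-d\ell}U_{2^\ell}$. Take $m$ to be the largest power of two not exceeding $1/h$. The atoms of $U_m$ have $\mu^\star$-mass at least $m^{-2d}/2$, so the same argument gives $\mathfrak R(\mu^\star)\ge c\Gamma\sqrt T$.

Without privacy, give each atom with $\ell<\log_2T$ its own segment. Each level costs at most $\sqrt T$. The remaining mass is at most $1/T$ and forms one segment of cost at most 2. Hence $\mathfrak R^0(\mu^\star)\le C\sqrt T\ln T$. □

**Remark 1.** In $\mu^\star$, the $j$th most common customer type has a share of order $j^{-2}$. In this long-tailed market the regret is $O(\sqrt T\ln T)$ without privacy and under 1-CDP, but $\Omega(T^{(3d+2)/(4d+4)})$ under 1-LDP.

## 7. Conclusion

In nonparametric personalized pricing, privacy acts as a fixed charge per market segment. This description gives the minimax regret of every market up to constants, both without privacy and under LDP, and a platform can attain it without knowing the market. It also shows that the relative cost of either privacy notion is greatest in markets with many small niches.

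Under CDP, our bounds are sharp for evenly spread markets and for the largest price of privacy. For a general market they leave a factor $\ln^2T$ in the fee, and Proposition 2 shows that this factor cannot simply be removed. Determining the exact logarithmic correction remains open, as does the dependence of the constants on $d$.

## Supplementary Material

### EC.1 Proof of Lemma 1

*Right inequality.* Consider a segment $V_j$ with mass $\mu_j>0$. Put $E_j=\int_{V_j}\|x-c_j\|^2d\mu$, and let $S_j=TE_j+\sqrt{T\mu_j}+F$ be its cost. Define $R$ by $R^2=S_j/(T\mu_j)$, so that $R^2\ge(T\mu_j)^{-1/2}$. Markov's inequality gives

$$TR^2\mu(\mathbb B(c_j,R))\ge TR^2\mu_j-TE_j=F+\sqrt{T\mu_j}\ge F+R^{-2}.$$

Hence $r(c_j)\le R$. Since $r$ is 1-Lipschitz,

$$T\int_{V_j}r^2d\mu\le2T\mu_jR^2+2TE_j\le4S_j.$$

Summing over $j$ proves the inequality.

*Left inequality.* Choose $c_j$ to minimize $r$ on the part of $\mathcal X$ not yet assigned. Let $V_j$ consist of the unassigned $x$ with $\|x-c_j\|<4r(x)$, and repeat. The unassigned set stays compact. Writing $r_j=r(c_j)$, we have $r\ge r_j$ on $V_j$, and

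$$\|c_i-c_j\|\ge4\max\{r_i,r_j\}\quad(i\ne j).\tag{8}$$

The procedure therefore terminates, and the balls $\mathbb B(c_j,r_j)$ are disjoint.

We claim that $r\ge r_j/2$ on $\mathbb B(c_j,r_j)$. Suppose a point $x$ of this ball has $r(x)<r_j/2$, and let $x\in V_i$. Then $r_i\le r(x)<r_j$, so $i\ne j$. But $\|c_i-c_j\|<4r(x)+r_j<3r_j$, which contradicts (8).

Put $\mu_j=\mu(V_j)$, $m_j=\mu(\mathbb B(c_j,r_j))$ and $I=T\int r^2d\mu$. We have shown that $T\sum_jr_j^2\mu_j\le I$ and $T\sum_jr_j^2m_j\le4I$. By (2), $F\le Tr_j^2m_j$ and $1\le Tr_j^4m_j$. The latter gives

$$\sqrt{T\mu_j}\le Tr_j^2\sqrt{m_j\mu_j}\le\tfrac12Tr_j^2(m_j+\mu_j).$$

The three terms of (1) therefore sum to at most $16I+\frac52I+4I\le23I$. □

### EC.2 Proof of Lemma 6

If $F>T$, replace $F$ by $T$. This is enough, because $S(T,T)\ge T$. So assume $F\le T$, in which case (2) gives $r\le2$.

Choose a maximal set of points $b_i\in\mathcal X$ with $\|b_i-b_j\|\ge\min\{r_i,r_j\}/8$ for $i\ne j$, where $r_i=r(b_i)$. The set is finite because $r\ge T^{-1/4}$. Put $\varrho_i=r_i/4$. Since $\varrho_i<r_i$,

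$$Tw_i\le T\varrho_i^2\mu(\mathbb B(b_i,\varrho_i))<F+\varrho_i^{-2}.$$

By maximality, every $x$ is within $r_i/8$ of some $b_i$, and then $\phi_i(x)\ge r_i/8\ge r(x)/9$. Hence $\sum_iw_i\ge\frac1{81}\int r^2d\mu$.

It remains to make the supports disjoint. If those of $\phi_i$ and $\phi_j$ meet, then

$$|r_i-r_j|\le\|b_i-b_j\|\le(r_i+r_j)/4,$$

so $r_j/r_i\in[\frac35,\frac53]$. All such centers $b_j$, including $b_i$, lie within $2r_i/3$ of $b_i$ and are at least $3r_i/40$ apart. There are thus at most $18^d$ of them.

Greedy coloring now divides the functions into $18^d$ classes, each with disjoint supports. Keep the class of largest total weight and apply Lemma 1. □

### EC.3 Proof of Proposition 2

We nest the perturbations of Section 5.1, with demand independent of $x$. Let $\theta_k=8^{-k}$ for $0\le k\le n$, where $64^n\ge\varepsilon T$. For a binary vector $\nu$, put

$$q_k=p_0+\eta\sum_{j<k}\nu_j\theta_j,\qquad f^\nu(p)=f_0(p)+\eta\sum_{k=0}^n\nu_k\theta_k^2\,\zeta\big((p-q_k)/\theta_k\big).$$

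Since $\eta\le1/16$, both $q_{n+1}$ and the supports of all terms after the $k$th lie within $\theta_k(\frac1{14}+\frac1{32})<\theta_k/8$ of $q_k$. The $k$th term is linear there. Consequently at most one perturbation has a nonzero second derivative at any price, and $f^\nu$ is maximized at $q_{n+1}$.

Decrease the numerical constant $\eta$ if necessary. Because $\sum_k\theta_k\le8/7$, the demand is decreasing and defines a valuation law as before. Flipping $\nu_k$ affects only the terms $j\ge k$. It therefore changes the valuation law by $O(\eta\sum_{j\ge k}\theta_j^2)\le\theta_k^2/10$ in total variation, while moving the optimal price by $\eta\theta_k$.

For $1/\varepsilon\le t\le T$, let $k$ be the least index with $\theta_k^2\le1/(\varepsilon t)$. Then $\theta_k^2\ge1/(64\varepsilon t)$. The coupling in Case 3 of Lemma 7 shows that flipping $\nu_k$ changes the law of $p_t$ by at most $\varepsilon t\theta_k^2/10\le1/10$ in total variation.

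By (5), the expected loss in period $t$, averaged over $\nu$, is at least $\eta^2\theta_k^2/32\ge c/(\varepsilon t)$. Summing over $t$ proves the proposition. □
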